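# Sharp Residual Bounds for the Constant-Step Incremental Subgradient Method with Fixed Point Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the fixed point residual of the incremental subgradient method, run with a constant step size $\lambda$, for convex minimization over fixed point sets of firmly nonexpansive mappings in a real Hilbert space. The known estimate is $O(\sqrt\lambda)$ along a subsequence. Assuming bounded subgradients but no error bound, we first show that the residual of one pass through the users is $O(\lambda\sqrt{\log(1/\lambda)})$ at every iteration after the first $O(\lambda^{-2})$. The users' own residuals obey the same bound if the users share one mapping that has a fixed point interior to their bounding sets. With two different mappings, these residuals can remain of order $\sqrt\lambda$. Next, we show that the logarithm is necessary. For every $k\ge1$ and every small $\lambda$, we construct a one-user problem in dimension $70+6k$ with a periodic run whose residual attains the upper bound, up to a constant and the square root of the $(k+1)$-fold iterated logarithm of $1/\lambda$. Hence, the upper bound has the exact worst-case order, and no bound $O(\lambda)$ holds for all late iterates, even in $\mathbb R^{76}$.

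**Keywords:** constant step size; firmly nonexpansive mapping; fixed point residual; incremental subgradient method; last iterate

**AMS Subject Classification:** 47H09; 65K05; 90C25

## 1. Introduction

When the projection onto a constraint set is hard to compute, the set can often be described as the fixed point set of a mapping that is easy to evaluate. Methods that use such a mapping generally produce infeasible points, and the fixed point residual is the measure of infeasibility that they can observe.

This paper concerns the problem

$$\text{minimize }\sum_{i\in\mathcal I}f^{(i)}(x)\quad\text{subject to }x\in X:=\bigcap_{i\in\mathcal I}\mathrm{Fix}\big(T^{(i)}\big),\tag{1}$$

where user $i\in\mathcal I:=\{1,\dots,I\}$ holds a convex function $f^{(i)}$ and a firmly nonexpansive mapping $T^{(i)}$ on a real Hilbert space $H$. Iiduka [11] combined the incremental subgradient method [13] with the Krasnosel'skiĭ–Mann algorithm to solve (1). For a constant step size $\lambda$, Theorem 3.1(i) in [11] states that the points $x_n^{(i-1)}$ received by the users satisfy

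$$\liminf_{n\to\infty}\big\|x_n^{(i-1)}-T^{(i)}\big(x_n^{(i-1)}\big)\big\|=O\big(\sqrt\lambda\big).\tag{2}$$

The same order appears in [10]. However, each subgradient step has length only $O(\lambda)$. We ask where the square root comes from, and how large the residual of a late iterate can really be.

Several related results do not answer this question. The feasibility estimates in [17] rely on linear regularity of the constraints. Inexact Krasnosel'skiĭ–Mann theory [5] uses only the norms of the errors, and this information cannot give an order better than $\sqrt\lambda$ (Example 4.2). The nearly optimal last-iterate bounds in [16] concern stochastic noise. The accelerated method in [4] has a last-iterate residual of the order of its regularization parameter, but it treats nonsmooth terms through a resolvent and is analyzed under a geometric summability condition.

The closest analogy is with the *objective value* of the projected subgradient method. Its last iterate loses a logarithmic factor in high dimension [8, 15, 18]. Beretta, Cesari, Colomboni, and Paudice [2] proved that this factor disappears in every fixed dimension for the deterministic method, although random noise can restore most of it [3].

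This paper makes three contributions. The first is a bound $O(\lambda\sqrt{\log(1/\lambda)})$ on the residual of one pass through the users, valid for all late iterates when the subgradients are bounded (Theorem 3.1). It improves (2) when the users share one mapping with a fixed point interior to their bounding sets (Corollary 3.1). For two different mappings, (2) is sharp (Example 4.1). The second is a matching lower bound, for one user and in a dimension that grows only like $\log^*(1/\lambda)$ (Theorem 3.2). The third is that, in contrast to [2], the logarithm survives in fixed dimension, up to an iterated logarithm, without any noise (Theorem 3.2 and Corollary 3.2).

Some of the ideas that we use come from earlier work. Comparing an orbit with its time shifts is classical in nonlinear ergodic theory [6]. Defining a worst-case mapping by interpolation, and searching for cycles, are standard in performance estimation [7, 14]. An error is accumulated over geometrically shrinking stages in [2]. Our rule for discarding indices is a variant of a streaming device used in [9].

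Section 2 fixes the assumptions and states the main problem. Section 3 proves the upper bounds (subsection 3.1) and the lower bounds (subsections 3.2 and 3.3). Section 4 gives two planar examples, and Section 5 lists what remains open.

## 2. Preliminaries

### 2.1 *Nonexpansivity, monotonicity, and propositions*

Let $\mathbb N:=\{0,1,\dots\}$, and let $B(x;\delta)$ be the closed ball with center $x$ and radius $\delta$. For a sequence $(u_n)$, we write $\dot u_n:=u_{n+1}-u_n$ and $\ddot u_n:=\dot u_{n+1}-\dot u_n$. When two indices $n,m$ are under discussion, we write

$$\Delta u:=u_n-u_m.$$

A mapping $T\colon H\to H$ is *firmly nonexpansive* if

$$\big\langle T(x)-T(y),\,(T(x)-x)-(T(y)-y)\big\rangle\le0\quad(x,y\in H).$$

Equivalently, $2T-\mathrm{Id}$ is nonexpansive. Metric projections $P_C$ onto nonempty closed convex sets are firmly nonexpansive, and so are convex combinations of firmly nonexpansive mappings [1, Chapter 4]. The subdifferential of a convex function is *monotone*: $\langle x-y,g-g'\rangle\ge0$ for $g\in\partial f(x)$ and $g'\in\partial f(y)$.

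**Proposition 2.1** [12] *Every nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

We also need a way to smooth a nonnegative sequence so that its square root is smooth. Let $G(t):=\max\{1-t^2,0\}^4$. For an integer $W\ge1$ and $u\colon\mathbb Z\to[0,A]$, put

$$\tilde u(t):=\frac{\sum_{v\in\mathbb Z}u(v)\,G((t-v)/W)}{\sum_{v\in\mathbb Z}G(v/W)}\quad(t\in\mathbb R).\tag{3}$$

On $\mathbb Z$, this is a convolution with nonnegative weights that sum to one and vanish outside $(-W,W)$.

**Proposition 2.2** *There is an absolute constant $C$ such that $\rho_n:=\sqrt{\tilde u(n)}$ satisfies $|\dot\rho_n|\le C\sqrt A/W$ and $|\ddot\rho_n|\le C\sqrt A/W^2$ for all $n\in\mathbb Z$.*

*Proof.* We have $|G'|\le8G^{3/4}$ and $|G''|\le48G^{1/2}$. The numerator of (3) has at most $2W$ nonzero terms, and the denominator is at least a positive constant times $W$. Hence, $\tilde u=O(A)$, and Hölder's inequality gives

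$$|\tilde u'|=O\big(W^{-1}A^{1/4}\tilde u^{3/4}\big),\qquad|\tilde u''|=O\big(W^{-2}A^{1/2}\tilde u^{1/2}\big).$$

The first two derivatives of $\sqrt{\tilde u+\epsilon}$ are therefore $O(\sqrt A/W)$ and $O(\sqrt A/W^2)$, uniformly in $\epsilon>0$. Take differences and let $\epsilon\to0$. ∎

### 2.2 *Assumptions, notation, and main problem*

**Assumption 2.1** *For each $i\in\mathcal I$:*

- (A1) *the bounding set $X^{(i)}\subset H$ is bounded, closed, and convex;*
- (A2) *$T^{(i)}\colon H\to H$ is firmly nonexpansive, $\mathrm{Fix}(T^{(i)})\subset X^{(i)}$, and $X\ne\emptyset$;*
- (A3) *$f^{(i)}\colon H\to\mathbb R$ is continuous and convex;*
- (A4) *the subgradients of $f^{(i)}$ on $\bigcup_jX^{(j)}$ have norm at most $L$, where $L>0$.*

Conditions (A1)–(A3) are those of [11]. They imply (A4) in finite dimension. In infinite dimension they do not, so we list (A4) separately.

Fix $\alpha\in(0,1)$, and put

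$$\beta:=1-\alpha,\quad D:=\operatorname{diam}\bigcup_{i\in\mathcal I}X^{(i)},\quad S^{(i)}:=P_{X^{(i)}}\big(\alpha\,\mathrm{Id}+\beta T^{(i)}\big),\quad S:=S^{(I)}\cdots S^{(1)}.$$

The mapping $S$ describes one pass through the users without subgradient steps. It is a composition of firmly nonexpansive mappings with a common fixed point, so $\mathrm{Fix}(S)=X$ [1, Chapter 4].

**Problem 2.1** *Under Assumption 2.1, find the worst-case order, as $\lambda\to0$, of $\limsup_{n\to\infty}\|x_n-S(x_n)\|$ for Algorithm 3.1 below. Do the same for $\limsup_{n\to\infty}\|x_n-T(x_n)\|$ when all users have the same mapping $T$ and some fixed point of $T$ is interior to every $X^{(i)}$.*

## 3. Residual Analysis of the Incremental Subgradient Method

The following is [11, Algorithm 3.1] with a constant step size. Requiring $x_0\in X^{(I)}$ costs at most one iteration.

**Algorithm 3.1**

*Step 0.* Choose $\lambda>0$ and $x_0\in X^{(I)}$, and set $n:=0$.

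*Step 1.* Set $x_n^{(0)}:=x_n$. For $i=1,\dots,I$, compute

$$g_n^{(i)}\in\partial f^{(i)}\big(x_n^{(i-1)}\big),\quad y_n^{(i)}:=T^{(i)}\big(x_n^{(i-1)}-\lambda g_n^{(i)}\big),\quad x_n^{(i)}:=P_{X^{(i)}}\big(\alpha x_n^{(i-1)}+\beta y_n^{(i)}\big).$$

*Step 2.* Set $x_{n+1}:=x_n^{(I)}$, increase $n$ by one, and return to Step 1.

The analysis in [11] compares $x_n$ with a feasible point. We compare it with another iterate.

**Lemma 3.1** *Under Assumption 2.1, the sequence in Algorithm 3.1 satisfies*

$$\|x_{n+1}-x_{m+1}\|^2\le\|x_n-x_m\|^2-\kappa\|\dot x_n-\dot x_m\|^2+\varepsilon^2\quad(n,m\in\mathbb N)\tag{4}$$

*with $\kappa:=1/(3I)$ and $\varepsilon^2:=8IL^2\lambda^2$.*

*Proof.* Fix $i$. Write $u_n:=x_n^{(i-1)}$, $g_n:=g_n^{(i)}$, $y_n:=y_n^{(i)}$, $s_n:=\alpha u_n+\beta y_n$, and $w:=\Delta y-\Delta u$. Firm nonexpansivity gives $\langle\Delta u+w,w+\lambda\Delta g\rangle\le0$. Since $\langle\Delta u,\Delta g\rangle\ge0$ and $\|\Delta g\|\le2L$,

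$$\langle\Delta u,w\rangle\le-\|w\|^2+2L\lambda\|w\|.$$

Put $a:=\beta\|w\|=\|\Delta s-\Delta u\|$. From $\Delta s=\Delta u+\beta w$ and $2\beta-\beta^2\ge\beta^2$, we obtain

$$\|\Delta s\|^2\le\|\Delta u\|^2-a^2+4L\lambda a\le\|\Delta u\|^2-\tfrac12a^2+8L^2\lambda^2.$$

With $b:=\|\Delta x^{(i)}-\Delta s\|$, the projection gives $\|\Delta x^{(i)}\|^2\le\|\Delta s\|^2-b^2$. Since $(a+b)^2\le3(a^2/2+b^2)$,

$$\|\Delta x^{(i)}\|^2\le\|\Delta x^{(i-1)}\|^2-\tfrac13\|\Delta x^{(i)}-\Delta x^{(i-1)}\|^2+8L^2\lambda^2.$$

Sum over $i$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 3.2** *Let $(x_n)_{n\in\mathbb N}\subset H$ have diameter at most $D$ and satisfy (4) for some $\kappa\in(0,1/2]$ and $\varepsilon\ge0$. Then:*

(i) *For all $n\ge1$ and $J\in\mathbb N$,*

$$\|x_n-x_{n-1}\|^2\le\frac{D^2}{4^J}+\frac{4^JD^2}{(\kappa n)^2}+\frac{J\varepsilon^2}{4\kappa}.$$

(ii) *For all $N\ge1$, $\sum_{n<N}\|\dot x_n\|^2\le(D^2+N\varepsilon^2)/\kappa$.*

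*Proof.* (i) For $n\ge h\ge1$, put $u_h(n):=(x_n-x_{n-h})/h$ and $v_h(n):=\|u_h(n)\|^2$. Let $n\ge2h$. Convexity of $\|\cdot\|^2$ and (4) for the pairs $(t,t-h)$ give

$$\|u_h(n)-u_h(n-h)\|^2\le\frac1h\sum_{t=n-h}^{n-1}\|\dot x_t-\dot x_{t-h}\|^2\le\frac{h\,(v_h(n-h)-v_h(n))+\varepsilon^2}{\kappa}.$$

By the parallelogram law, the left side equals $2v_h(n)+2v_h(n-h)-4v_{2h}(n)$. Rearranging yields

$$v_h(n)\le(1-p)\,v_h(n-h)+p\Big(v_{2h}(n)+\frac{\varepsilon^2}{4\kappa}\Big),\qquad p:=\frac{4\kappa}{h+2\kappa}\in\Big[\frac{2\kappa}h,1\Big].\tag{5}$$

For $0\le j\le J$, put $h:=2^j$ and $B_j:=2^J-2^j$. We claim that

$$e_j(n):=v_h(n)-\frac{D^2}{4^J}-\frac{(J-j)\varepsilon^2}{4\kappa}\le\Big(\frac{DB_j}{\kappa n}\Big)^2\quad(n\ge h).\tag{6}$$

Since $v_h\le D^2/h^2$, this holds if $j=J$ or $\kappa n\le hB_j$. For the other cases, we use downward induction on $j$ and, for each $j$, induction on $n$.

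Suppose that $j<J$ and $\kappa n>hB_j$. Put $\theta:=h/B_j\in(0,1]$. Then $n>2h$, $B_{j+1}=(1-\theta)B_j$, and $2h/n\le2\kappa/B_j\le p\theta$. Hence,

$$1-p\le(1-p\theta)(1-p+p\theta)\le(1-h/n)^2(1-p+p\theta).$$

Inequality (5) reads $e_j(n)\le(1-p)e_j(n-h)+p\,e_{j+1}(n)$. The induction hypotheses thus give

$$e_j(n)\le\Big(\frac{DB_j}{\kappa n}\Big)^2\big[(1-p+p\theta)+p(1-\theta)^2\big]\le\Big(\frac{DB_j}{\kappa n}\Big)^2.$$

This proves (6), and the case $j=0$ implies (i).

(ii) Summing (4) gives $\kappa\sum_{n<N}\|\dot x_n-\dot x_{n+h}\|^2\le D^2+N\varepsilon^2$ for every $h\in\mathbb N$. Averaging over $0\le h<\ell$ and using convexity, we find that

$$\kappa\sum_{n<N}\Big\|\dot x_n-\frac{x_{n+\ell}-x_n}{\ell}\Big\|^2\le D^2+N\varepsilon^2.$$

Let $\ell\to\infty$. ∎

### 3.1 *Upper bounds*

**Theorem 3.1** *Under Assumption 2.1, the sequence in Algorithm 3.1 has the following properties:*

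(i) *For all $n\in\mathbb N$ and all real $\tau$ with $1\le\tau\le(n+1)/(3I)$,*

$$\|x_{n+1}-x_n\|^2\le\frac{5D^2}{\tau}+3(IL\lambda)^2\log_2\tau.$$

(ii) *If $IL\lambda\le D$, then, for all $n\ge3D^2/(IL^2\lambda^2)$,*

$$\|x_n-S(x_n)\|\le IL\lambda\left(1+\sqrt{5+6\log_2\frac{D}{IL\lambda}}\right).$$

(iii) $\displaystyle\limsup_{N\to\infty}\frac1N\sum_{n<N}\|x_n-S(x_n)\|^2\le36(IL\lambda)^2$.

Part (ii) controls every late iterate, whereas (2) controls a subsequence. Part (iii) shows that the residual is of order $\lambda$ in mean square. For a horizon $n$ and $\lambda=n^{-1/2}$, part (i) and (7) below give $\|x_n-S(x_n)\|=O(\sqrt{(\log n)/n})$. Up to the factor $\sqrt{\log n}$, this is the rate of the Krasnosel'skiĭ–Mann algorithm with no objective function.

*Proof.* Lemma 3.1 and Lemma 3.2(i), with $J:=\lfloor\log_4\tau\rfloor$ and $n+1$ in place of $n$, give (i). Nonexpansivity gives $\|x_n^{(i)}-S^{(i)}(x_n^{(i-1)})\|\le L\lambda$ for each $i$, and hence

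$$\|x_n-S(x_n)\|\le\|x_{n+1}-x_n\|+IL\lambda.\tag{7}$$

Taking $\tau:=(D/(IL\lambda))^2$ proves (ii). Part (iii) follows from Lemma 3.2(ii), (7), and Minkowski's inequality, since $\varepsilon^2/\kappa=24(IL\lambda)^2$ and $\sqrt{24}+1<6$. ∎

The next corollary applies, in particular, when the bounding sets are sufficiently large balls, as suggested in [11, subsection 2.2].

**Corollary 3.1** *Suppose that Assumption 2.1 holds, that $T^{(i)}=T$ for all $i$, and that $B(z;\delta)\subset\bigcap_iX^{(i)}$ for some $z\in\mathrm{Fix}(T)$ and $\delta>0$. Then*

$$\|x_n-T(x_n)\|\le\frac{4I}{\beta}\Big(1+\frac D\delta\Big)\|x_n-S(x_n)\|\quad(n\in\mathbb N).$$

*Consequently, as $\lambda\to0$,*

$$\liminf_{n\to\infty}\|x_n-T(x_n)\|=O(\lambda),\qquad\limsup_{n\to\infty}\|x_n-T(x_n)\|=O\big(\lambda\sqrt{\log(1/\lambda)}\big).$$

Relabeling the users cyclically gives the same orders for each sequence $(x_n^{(i)})_{n\in\mathbb N}$.

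*Proof.* Put $T_\alpha:=\alpha\,\mathrm{Id}+\beta T$, $u_0:=x_n$, $u_i:=S^{(i)}(u_{i-1})$, and $b_i:=\|T_\alpha(u_{i-1})-u_i\|$. Testing the projection inequality on $B(z;\delta)$ gives $\langle T_\alpha(u_{i-1})-u_i,u_i-z\rangle\ge\delta b_i$. Therefore,

$$\|u_{i-1}-z\|^2\ge\|T_\alpha(u_{i-1})-z\|^2\ge\|u_i-z\|^2+2\delta b_i.$$

Summing gives $\delta\sum_ib_i\le D\|u_0-u_I\|$. Since $\|u_I-T_\alpha^I(u_0)\|\le\sum_ib_i$, we have

$$\eta:=\|u_0-T_\alpha^I(u_0)\|\le(1+D/\delta)\,\|x_n-S(x_n)\|.$$

Let $d_j:=T_\alpha^{j+1}(u_0)-T_\alpha^j(u_0)$. Firm nonexpansivity of $T_\alpha$ gives $\|d_0-d_I\|\le\eta$ and

$$\sum_{j<I}\|d_{j+1}-d_j\|^2\le\|d_0\|^2-\|d_I\|^2\le2\eta\|d_0\|.$$

Thus, $\|d_j-d_0\|\le\sqrt{2I\eta\|d_0\|}\le\|d_0\|/2+I\eta$ for $j<I$. As $\|\sum_{j<I}d_j\|=\eta$, it follows that $\|d_0\|\le\eta/I+\|d_0\|/2+I\eta$. Hence, $\beta\|x_n-T(x_n)\|=\|d_0\|\le4I\eta$. Theorem 3.1 gives the remaining assertions. ∎

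### 3.2 *Lower bounds*

Define the iterated logarithms of $1/\lambda$ by

$$\Lambda_0:=1/\lambda,\qquad\Lambda_{k+1}:=\max\{1,\log_2\Lambda_k\},$$

and let $\log^*(1/\lambda)$ be the least $k\ge1$ with $\Lambda_k=1$. For $k\ge1$, we consider the one-user problems with

$$H:=\mathbb R^{32+6k}\times\mathbb R^{38},\qquad f^{(1)}(p,z):=\|z\|,\qquad X^{(1)}:=B(0;2).\tag{8}$$

**Theorem 3.2** *There exist $c,\bar\lambda>0$, depending only on $\alpha$, with the following property. For all $k\ge1$ and $\lambda\in(0,\bar\lambda]$, there are a firmly nonexpansive mapping $T=T^{(1)}$ with $\emptyset\ne\mathrm{Fix}(T)\subset B(0;1)$ and a point $x_0$ such that Algorithm 3.1 with (8) generates a periodic sequence satisfying*

$$\frac1\beta\limsup_{n\to\infty}\|x_n-S(x_n)\|=\limsup_{n\to\infty}\|x_n-T(x_n)\|\ge c\,\lambda\sqrt{\frac{\Lambda_1}{\Lambda_{k+1}}}.\tag{9}$$

These problems satisfy the assumptions of Corollary 3.1 with $L=\delta=1$ and $D=4$. Taking $k=\log^*(1/\lambda)$ shows that the answer to both parts of Problem 2.1 is $\lambda\sqrt{\log(1/\lambda)}$. Taking $k=1$ gives a lower bound of order $\lambda\sqrt{\log(1/\lambda)/\log\log(1/\lambda)}$ in $\mathbb R^{76}$. By comparison, the asymptotic objective error of the projected subgradient method in $\mathbb R^d$ is at most $(d+1/2)L^2\lambda$ [2, Theorem 3].

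In our construction, $f^{(1)}$ is differentiable at every iterate, so the result does not depend on an unfavorable choice of subgradients. Moreover, Lemma 3.2(ii) and (9) show that, for small $\lambda$, the sequence $\|x_{n+1}-x_n\|$ has no limit. The existence of this limit is a hypothesis of [11, Theorem 3.1(ii)].

We will first construct the orbit and then the mapping. Put $\nu:=2/\beta-1$. For a sequence $(u_n)_{n\in\mathbb Z}$ and indices $n,m$, define

$$E(u):=\|u_{n+1}-u_{m+1}\|^2-\|u_n-u_m\|^2+\nu\|\Delta\dot u\|^2=2\langle\Delta u,\Delta\dot u\rangle+\frac2\beta\|\Delta\dot u\|^2.$$

This quantity is additive over orthogonal components. The following lemma is proved in subsection 3.3.

**Lemma 3.3** *There exist $c_0,C_0,M_0>0$, depending only on $\alpha$, with the following property. Let $M\ge M_0$ and $K\ge2$ be powers of two, and put $b_0:=1$ and $b_{s+1}:=K^{b_s}$. Let $k,J\ge1$ be integers with $K^J\le M$ and $J\le b_k$. Then there are $M^{33}$-periodic sequences $(p_n)\subset\mathbb R^{32+6k}$ and $(\zeta_n)\subset\mathbb R^{38}$, with $\|p_n\|\le3M^{18}$ and $\|\zeta_n\|=1$, such that, for $\xi_n:=\zeta_{n+1}+\zeta_n$:*

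(i) *$E(p)\le C_0(\|\Delta\zeta\|^2-\|\Delta\xi\|^2)$ for all $n,m$;*

(ii) *$2\langle p_n,\dot p_n\rangle+(2/\beta)\|\dot p_n\|^2<C_0(1-\|\xi_n\|^2)$ for all $n$;*

(iii) *$\max_n\|\dot p_n\|\ge c_0\sqrt{J-1}-1$.*

*Proof of Theorem 3.2.* Let $M$ be the largest power of two with $M^{19}\le1/\lambda$, and put

$$K:=2^{\lceil\Lambda_{k+1}\rceil},\qquad J:=\lfloor\log_2M/\log_2K\rfloor.$$

We have $b_1=K\ge\Lambda_k$ and $b_{s+1}\ge2^{b_s}$, so $b_k\ge\Lambda_1\ge J$. For small $\lambda$,

$$J\ge\frac{\Lambda_1}{40\Lambda_{k+1}}-1.\tag{10}$$

Since $\Lambda_{k+1}\le\Lambda_2$, the right side tends to infinity as $\lambda\to0$, uniformly in $k$. Thus, Lemma 3.3 applies. With $\eta:=\sqrt{3\beta/(16C_0)}$, define

$$x_n:=\lambda\Big(\eta p_n,\frac\beta4\zeta_n\Big),\quad g_n:=(0,\zeta_n)=\nabla f^{(1)}(x_n),\quad v_n:=x_n-\lambda g_n,\quad y_n:=x_n+\frac{\dot x_n}\beta.$$

The second components of $y_n$ and $y_n-v_n$ are $(\lambda/4)(\xi_n-(2-\beta)\zeta_n)$ and $(\lambda/4)(\xi_n+2\zeta_n)$. Therefore, by Lemma 3.3(i),

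$$\begin{aligned}\langle\Delta y,\Delta y-\Delta v\rangle&=\frac{\lambda^2\eta^2}{2\beta}E(p)+\frac{\lambda^2}{16}\Big(\|\Delta\xi\|^2+\beta\langle\Delta\xi,\Delta\zeta\rangle-2(2-\beta)\|\Delta\zeta\|^2\Big)\\&\le\frac{3\lambda^2}{32}\Big(\frac{E(p)}{C_0}+\|\Delta\xi\|^2-\|\Delta\zeta\|^2\Big)\le0.\end{aligned}\tag{11}$$

This says that $\|2\Delta y-\Delta v\|\le\|\Delta v\|$. Hence, $v_n\mapsto2y_n-v_n$ is well defined and nonexpansive. Let $U$ be an extension given by Proposition 2.1, and put

$$T:=\tfrac12\big(\mathrm{Id}+P_{B(0;1)}U\big).$$

This mapping is firmly nonexpansive. Its fixed points lie in $B(0;1)$, and Brouwer's theorem shows that one exists. Since $T$ maps $B(0;2)$ into itself, $\mathrm{Id}-S=\beta(\mathrm{Id}-T)$ on that ball.

The vectors $x_n,v_n,y_n$ have norm $O(1/M)$. For small $\lambda$, we therefore have $T(v_n)=y_n$ and $\alpha x_n+\beta y_n=x_{n+1}\in X^{(1)}$. Thus, $(x_n)_{n\in\mathbb N}$ is generated by Algorithm 3.1. Finally,

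$$\|x_n-T(x_n)\|\ge\|x_n-y_n\|-\|v_n-x_n\|\ge\lambda\big(\eta\|\dot p_n\|-1\big).$$

Periodicity, Lemma 3.3(iii), and (10) give (9). ∎

In Theorem 3.2, the mapping depends on $\lambda$. Along a sequence of step sizes, one mapping suffices.

**Corollary 3.2** *For each $k\ge1$, there are a single firmly nonexpansive mapping $T$ with $\emptyset\ne\mathrm{Fix}(T)\subset B(0;1)$ and step sizes $\lambda_j\downarrow0$ such that, for every $j$, Algorithm 3.1 with (8) and $\lambda=\lambda_j$ has a periodic run satisfying (9).*

*Proof.* Let $\Gamma(\lambda)$ be the finite set of pairs $(v_n,2y_n-v_n)$ constructed above. The computation (11) without differences, together with Lemma 3.3(ii), gives $\langle y_n,y_n-v_n\rangle<0$. Thus, $\|u\|<\|v\|$ for all $(v,u)\in\Gamma(\lambda)$.

The sets $\Gamma(\lambda)$ shrink to $(0,0)$ as $\lambda\to0$. We can therefore choose $\lambda_j\downarrow0$ successively so that $\bigcup_j\Gamma(\lambda_j)$ is the graph of a nonexpansive mapping. Extend this mapping and define $T$ as before. ∎

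### 3.3 *Construction of the periodic sequences*

The sequence $(p_n)$ has a fast part and a slow part. The fast part is a sum of planar rotations. In each of $J$ rounds, it gains a fixed amount of squared speed at a new, higher frequency. To free planes for later use, old rotations pass their squared speed to higher harmonics. These changes produce errors in Lemma 3.3(i). The errors are absorbed by the slow part, which contracts during the rounds and recovers during the rest of the period.

*Proof of Lemma 3.3.* All implied constants depend only on $\alpha$, and $M$ is assumed to be large. Note that $J\le\log_2M$. We identify $\mathbb C$ with $\mathbb R^2$ and put

$$N:=M^{33},\qquad W:=M^{17},\qquad\psi(t):=1-\cos t,\qquad\omega_j:=K^jM^{-10}\quad(1\le j\le J).$$

Thus, $M^{-10}\le\omega_j\le M^{-9}$. All final sequences will be $N$-periodic. For a pair $n,m$, we may therefore assume that $h:=n-m$ satisfies $0<|h|\le N/2$. Put $\bar h:=\min\{|h|,W\}$. We call an integer *active* if it is congruent modulo $N$ to an integer in $[-M^{20}/2,M^{20}/2]$.

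**Step 1: The frequencies in use.** The numbers $b_s$ are increasing powers of two. For $1\le j\le J$, let $s(j)$ be the largest $s\le k-1$ such that $b_s$ divides $j$. For $1\le l\le r\le J$, define

$$Q_r:=\{j\in\{1,\dots,r\}:r-j<2b_{s(j)}\},\qquad j(l,r):=\min\{j\in Q_r:j\ge l\}.$$

The squared speed gained in round $l$ will be carried in round $r$ by the frequency $\omega_{j(l,r)}$. Since $r\in Q_r$ and $Q_{r+1}\subset Q_r\cup\{r+1\}$, the index $j(l,r)$ is nondecreasing in $r$, and $j(l,l)=l$.

Suppose that $2b_s\le r-l<2b_{s+1}$ with $s\le k-1$. The multiple $j$ of $b_s$ with $b_s\le r-j<2b_s$ exceeds $l$ and belongs to $Q_r$. Hence, $r-j(l,r)\ge b_s$. Since $J\le b_k$, these cases cover all $r\ge l+2$, and

$$\sum_{r=l}^J\frac{\omega_{j(l,r)}^2}{\omega_r^2}\le2+\sum_{s<k}2b_{s+1}K^{-2b_s}=2+2\sum_{s<k}K^{-b_s}\le4.\tag{12}$$

Give $j$ the label $\pi(j):=(s(j),\ j/b_{s(j)}\bmod3)$. There are $3k$ possible labels. Two elements of $Q_r\cup Q_{r+1}$ with the same value $s$ of $s(\cdot)$ differ by at most $2b_s$. Thus, $\pi$ is injective on $Q_r\cup Q_{r+1}$, where $Q_{J+1}:=\emptyset$.

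**Step 2: The squared speeds.** Let the rounds $\mathcal T_1,\dots,\mathcal T_J$ be consecutive intervals of integers, starting at $0$, with $|\mathcal T_r|=\omega_r^{-2}$. Each has length at least $M^{18}$, and their total length is at most $M^{20}/3$. Let $\mathcal T_0$ be the complement of their union in $\mathbb Z$.

Set $\mu_l(t):=0$ for $t\le\min\mathcal T_l$. For $t\in\mathcal T_r$ with $r\ge l$, define

$$\mu_l(t+1):=\big(1-2\nu\omega_{j(l,r)}^2\big)\mu_l(t)+\omega_l^2\,\mathbf 1_{\mathcal T_l}(t).$$

The total input to $\mu_l$ is one, so $0\le\mu_l\le1$. By (12) and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$, the product of all its damping factors is at least $e^{-16\nu}$.

Put $\sigma_j:=0$ on $\mathcal T_0$, and

$$\sigma_j(t):=\sum_{l\le r:\ j(l,r)=j}\mu_l(t)\quad(t\in\mathcal T_r,\ r\ge1).$$

Then $\sum_j\sigma_j\le J$ everywhere, and

$$\sum_j\sigma_j(t)\ge e^{-16\nu}(J-1)\quad(t\in\mathcal T_J).\tag{13}$$

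We claim that, for all integers $t$ and $h$,

$$\sum_{j=1}^J\big[\sigma_j(t+1)-(1-2\nu\omega_j^2)\sigma_j(t)\big]\frac{\psi(\omega_jh)}{\omega_j^2}\le\sum_{j=1}^J\mathbf 1_{\mathcal T_j}(t)\,\psi(\omega_jh).\tag{14}$$

Both sides vanish if $t\in\mathcal T_0$, and equality holds if $t$ and $t+1$ lie in the same round. Since $|\sin Kx|\le K|\sin x|$, the weight $\psi(\omega_jh)/\omega_j^2$ is nonincreasing in $j$. At a change of round, each $\mu_l$ keeps its index or moves to a larger one, and the new term starts at zero. This can only decrease the left side. Discarding all terms after the last round has the same effect. Hence, (14) holds.

**Step 3: The fast part.** Using the smoothing (3), put

$$\rho_j:=\frac{\sqrt{\tilde\sigma_j}}{\omega_j}\quad(1\le j\le J),\qquad\chi_j:=\sqrt{\widetilde{\mathbf 1_{\mathcal T_j}}}\quad(0\le j\le J).$$

With $\mathbf e$ denoting standard basis vectors, define, for $|n|\le N/2$,

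$$q_n:=\sum_{j=1}^J\rho_j(n)e^{\mathrm i\omega_jn}\mathbf e_{\pi(j)}\in\mathbb C^{3k},\qquad\phi_n:=\Big(\chi_0(n),\sum_{j=1}^J\chi_j(n)e^{\mathrm i\omega_jn}\mathbf e_{j\bmod2}\Big)\in\mathbb R\times\mathbb C^2,$$

and extend both sequences $N$-periodically. At inactive times, $q_n=\dot q_n=0$, $\phi_n=(1,0)$, and $\dot\phi_n=0$.

An interval of length $4W$ meets at most two rounds, and these are consecutive. By Step 1, if $|h|\le W$, then the summands of $q$ that are nonzero at any of the times $n,n+1,m,m+1$ occupy distinct coordinates. The same holds for $\phi$. In particular, $\|\phi_n\|^2=\sum_{j=0}^J\chi_j(n)^2=1$. Proposition 2.2 gives

$$\|q_n\|\le\sqrt JM^{10},\quad\|\dot q_n\|=O(J^{3/2}),\quad\|\dot\phi_n\|=O(M^{-9}),\quad\|\ddot\phi_n\|=O(M^{-18}).\tag{15}$$

We next show that

$$E(q)\le\|\Delta\phi\|^2+O\big(J^2M^{-24}\bar h^2\big),\qquad\|\Delta\dot\phi\|^2=O\big(M^{-36}\bar h^2\big).\tag{16}$$

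The second estimate follows from (15). If $|h|>W$, so does the first, because $E(q)=O(J^2M^{10})$ and $W^2=M^{34}$. If neither index is active, then $E(q)=0$. By symmetry and periodicity, it remains to treat $|h|\le W$ and $|n|\le M^{20}/2$.

Consider one summand $w_t=\rho_te^{\mathrm i\omega t}$, with $|\dot\rho|\le A_1$ and $|\ddot\rho|\le A_2$. We have

$$|\Delta w|^2=(\rho_n^2+\rho_m^2)\,\psi(\omega h)+(\Delta\rho)^2\cos(\omega h).\tag{17}$$

From $\dot w_t=(e^{\mathrm i\omega}-1)w_t+\dot\rho_te^{\mathrm i\omega(t+1)}$, we also have

$$|\Delta\dot w|\le\omega|\Delta w|+(A_2+\omega A_1)|h|.$$

Apply (17) to $(n,m)$ and $(n+1,m+1)$, and use $|\Delta\rho|\le A_1|h|$ and $|\Delta\dot\rho|\le A_2|h|$. This gives

$$E(w)\le\sum_{t\in\{n,m\}}\big[\rho_{t+1}^2-(1-2\nu\omega^2)\rho_t^2\big]\psi(\omega h)+O\big((A_1A_2+A_2^2+\omega^2A_1^2)h^2\big).$$

For the $j$th summand of $q$, Proposition 2.2 allows $A_1=O(\sqrt J/(\omega_jW))$ and $A_2=O(\sqrt J/(\omega_jW^2))$. The error term is then $O(JM^{-31}h^2)$. Smoothing in $t$ preserves (14), so summing over $j$ yields

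$$E(q)\le\sum_{j=1}^J\big(\chi_j(n)^2+\chi_j(m)^2\big)\psi(\omega_jh)+O\big(J^2M^{-31}h^2\big).$$

By (17) for the summands of $\phi$, the sum on the right is at most $\|\Delta\phi\|^2+O(h^2/W^2)$. This proves (16).

**Step 4: The slow part.** Define the unit vectors

$$a_n:=\tfrac14\big(\exp(2\pi\mathrm in/M^{18+l})\big)_{l=0}^{15}\in\mathbb C^{16}.$$

Then $\dot a_n=Va_n$ for a linear map $V$ with $\|V\|\le2\pi M^{-18}$, and

$$\Psi:=\|\Delta a\|^2=\frac14\sum_{l=0}^{15}\sin^2\frac{\pi h}{M^{18+l}}.$$

Take the least $l$ with $|h|\le M^{18+l}/2$. The corresponding sine has modulus at least $2|h|M^{-18}$ if $l=0$, and at least $1/M$ otherwise. Hence,

$$\bar h^2\le4M^{36}\Psi.\tag{18}$$

Let $(\gamma_n)$ be the $N$-periodic sequence with $\gamma_n:=M^{-5}\max\{1-|n|/M^{20},0\}$ for $|n|\le N/2$. Its sum over a period is $M^{15}=NM^{-18}$. Thus,

$$R_0:=M^{18},\qquad\dot R_n:=M^{-18}-\gamma_n,\qquad u_n:=R_na_n$$

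define $N$-periodic sequences with $M^{18}/2\le R_n\le2M^{18}$ and $|\dot R_n|\le M^{-5}$. Write $\Sigma:=\gamma_n+\gamma_m$. We have

$$|\Delta R|\le\min\{M^{-5}|h|,M^{15}\}\le M^{-2}\bar h,\qquad|\Delta\gamma|\le\min\{M^{-25}|h|,M^{-5},\Sigma\}\le M^{-22}\bar h.$$

The identities $\|\Delta u\|^2=(\Delta R)^2+R_nR_m\Psi$ and $\dot u_n=Vu_n+\dot R_na_{n+1}$, together with (18), give

$$\|\Delta\dot u\|\le2\pi M^{-18}\|\Delta u\|+|\Delta\gamma|+M^{-5}\sqrt\Psi=O\big(\sqrt\Psi\big).$$

Since also $(\Delta\gamma)^2=O(\Psi)$, it follows that

$$E(u)=(R_{n+1}R_{m+1}-R_nR_m)\Psi-2\,\Delta R\,\Delta\gamma+O(\Psi).$$

For the first term, we use

$$R_{n+1}R_{m+1}-R_nR_m=R_{m+1}\dot R_n+R_n\dot R_m\le4-\tfrac12M^{18}\Sigma.\tag{19}$$

For the second term, we use

$$|\Delta R\,\Delta\gamma|\le\big(M^{-43}+M^{-19}\Sigma\big)\bar h^2\le4\big(M^{-7}+M^{17}\Sigma\big)\Psi.$$

If $|h|>W$, the first inequality follows from $|\Delta R|\le M^{15}$ and $|\Delta\gamma|\le\Sigma$. If $|h|\le W$, it follows from $|\Delta R|\le|h|(M^{-18}+\gamma_n+M^{-25}|h|)$, which gives $|\Delta R\,\Delta\gamma|\le M^{-25}h^2(M^{-18}+2\Sigma)$.

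Hence, there is $C_1\ge1$, depending only on $\alpha$, such that

$$E(u)\le\big(C_1-\tfrac14M^{18}\Sigma\big)\Psi,\qquad2\langle u_n,\dot u_n\rangle+\frac2\beta\|\dot u_n\|^2\le C_1-M^{18}\gamma_n.\tag{20}$$

The second inequality uses (19) with $m=n$ and $\|\dot u_n\|=O(1)$.

**Step 5: Verification of (i)–(iii).** Put

$$p_n:=(u_n,q_n)\in\mathbb R^{32+6k},\qquad\zeta_n:=\frac{(-1)^n}{\sqrt3}(1,a_n,\phi_n)\in\mathbb R^{38},\qquad C_0:=8C_1.$$

Both sequences are $N$-periodic, $\|p_n\|\le3M^{18}$, and $\|\zeta_n\|=1$. Moreover, $\xi_n=(-1)^{n+1}(0,\dot a_n,\dot\phi_n)/\sqrt3$ has norm $O(M^{-9})$. We claim that

$$E(p)\le C_1\Psi+\|\Delta\phi\|^2-3C_1\|\Delta\dot\phi\|^2.\tag{21}$$

If neither index is active, then $E(q)=0$ and $\Delta\dot\phi=0$, so (20) suffices. Otherwise, $\Sigma\ge M^{-5}/2$, and (18) gives

$$\tfrac14M^{18}\Sigma\Psi\ge\tfrac1{32}M^{-23}\bar h^2.$$

Since $J\le\log_2M$, this absorbs both error terms in (16) when $M$ is large. Thus, (21) holds.

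If $h$ is odd, then $\|\Delta\zeta\|^2\ge4/3$ and $\|\Delta\xi\|^2\le1/3$, while (21) gives $E(p)\le4C_1+4\le C_0$. If $h$ is even, then $\|\Delta\dot a\|^2\le\Psi/2$ gives

$$C_0\big(\|\Delta\zeta\|^2-\|\Delta\xi\|^2\big)\ge\frac{8C_1}3\Big(\frac\Psi2+\|\Delta\phi\|^2-\|\Delta\dot\phi\|^2\Big)\ge E(p).$$

This proves (i).

The contribution of $q$ to the left side of (ii) vanishes at inactive times. At active times, it is $O(J^2M^{10})$, while $M^{18}\gamma_n\ge M^{13}/2$. By (20), the left side of (ii) is at most $C_1$, which proves (ii).

Finally, let $n$ be a middle point of $\mathcal T_J$. Then (13) also holds for $\sum_j\tilde\sigma_j(n)$. Using orthogonality, $|e^{\mathrm i\omega_j}-1|\ge\omega_j/2$, and Proposition 2.2, we obtain

$$\|\dot p_n\|\ge\|\dot q_n\|\ge\frac12\Big(\sum_j\tilde\sigma_j(n)\Big)^{1/2}-O\big(J^{3/2}M^{-7}\big)\ge\frac{e^{-8\nu}}2\sqrt{J-1}-1.$$

This proves (iii). ∎

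## 4. Examples

The two examples below show how a residual of order $\sqrt\lambda$ arises. In both, $H:=\mathbb C$, $\lambda\in(0,1]$, $\theta:=\sqrt\lambda$, and every bounding set is $B(0;2)$. The mappings

$$T_\pm(x):=\frac{x}{1\pm\mathrm i\theta}$$

are firmly nonexpansive and have $0$ as their only fixed point.

**Example 4.1** (two different mappings) Let $I:=2$, $T^{(1)}:=T_+$, $T^{(2)}:=T_-$, $f^{(1)}(x):=-\operatorname{Re}x$, and $f^{(2)}:=0$. Substitution shows that Algorithm 3.1 has the stationary run

$$x_n=\frac{1-\mathrm i\alpha\theta}{1+\alpha},\quad y_n^{(1)}=\frac{1-\mathrm i(1+\alpha)\theta}{1+\alpha},\quad x_n^{(1)}=\frac{1-\mathrm i\theta}{1+\alpha},\quad y_n^{(2)}=\frac1{1+\alpha}.$$

Therefore,

$$\big|x_n^{(1)}-T^{(2)}\big(x_n^{(1)}\big)\big|=\frac{\sqrt\lambda}{1+\alpha}\quad(n\in\mathbb N).$$

The order in (2) is thus sharp for two users, even when their fixed point sets coincide. Their displacements cancel over a pass, in agreement with Theorem 3.1.

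**Example 4.2** (errors that are not subgradients) Let $a:=(1+\mathrm i\alpha\theta)/(1+\mathrm i\theta)$ and $x_n:=(a/|a|)^n$. Then $x_{n+1}=\alpha x_n+\beta T_+(x_n-\lambda g_n)$ for vectors $g_n$ with

$$|g_n|=\frac{(1-|a|)\,|1+\mathrm i\theta|}{\beta\lambda}\le\frac{(1-|a|^2)\,|1+\mathrm i\theta|}{\beta\lambda}\le2.$$

Nevertheless, $|x_n-T_+(x_n)|\ge\sqrt{\lambda/2}$ for all $n$. Hence, Theorem 3.1 and Corollary 3.1 depend on the monotonicity of the subdifferentials and would fail for arbitrary bounded directions.

## 5. Conclusion

We determined the worst-case order of the late residuals of the constant-step incremental subgradient method with bounded subgradients. For one pass through the users, the order is $\lambda\sqrt{\log(1/\lambda)}$. The same order holds for a shared mapping with a fixed point interior to the bounding sets. Users with different mappings can have individual residuals of order $\sqrt\lambda$.

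The lower bound is asymptotic, and we have not optimized its constants or its dimension. In the fixed dimension $70+6k$, our bounds differ by a factor of order $\sqrt{\Lambda_{k+1}}$, and we do not know whether this gap can be closed. We also do not know the least dimension in which a bound $O(\lambda)$ fails, or whether the logarithm occurs for a shared mapping built from a fixed number of metric projections.
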